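# Cooperation Prevents Uniformly Fast Capture by Weak Pursuers in an All-Against-One Linear-Quadratic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the All-Against-One linear-quadratic pursuit game, $N\ge2$ pursuers chase one evader, either independently or in teams. We compare these options for single-integrator players, spatially isotropic weights and linear feedback equilibria, when the pursuers' control weight $1/\varepsilon$ is large. For any positive definite evader weight and any positive semidefinite pursuer weights, stationary equilibria with an exponential state bound independent of $\varepsilon$ exist if and only if no two pursuers belong to the same team. We then treat identical pursuers who weigh their own distance at least as much as the others', against an evader with running reward $q\|x\|^2$. Their Nash equilibrium exists on every finite horizon. For small $\varepsilon$, outside a terminal layer of length $O(\log(1/\varepsilon))$, its closed-loop matrix is $-\sqrt{q/(N+2)}\,I+O(\varepsilon)$. The limiting capture rate therefore does not depend on the pursuers' weights. On sufficiently long horizons these pursuers capture in bounded time. As one equally weighted team, from initial positions satisfying a simple geometric condition, they need time at least of order $\varepsilon^{-1/2}$.

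## I. Introduction

A group facing a common opponent must decide whether to act as one. Talebi, Simaan and Qu [1] introduced All-Against-One (AAO) games to study this situation. They asked when closed-loop Nash strategies exist, when the opponent is sure to fail, and whether the group should form a team. In their pursuit example, three pursuers pay 150 times as much for control as the evader. Playing independently, they capture it quickly. As a team, they are much slower. We prove that this phenomenon is structural and that the gap is unbounded.

We use the pursuit model of [1]. Let $x_j\in\mathbb R^d$ be the displacement from pursuer $j$ to the evader, who is player $0$. The dynamics are

$$\dot x_j=u_0-u_j,\qquad j=1,\dots,N,\quad N\ge2. \tag{1}$$

The players minimize

$$
\begin{aligned}
J_0&=-\tfrac12x(t_f)^\top P_0x(t_f)+\tfrac12\int_{t_0}^{t_f}\big[-x^\top Q_0x+\|u_0\|^2\big]dt,\\
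J_j&=\tfrac12x(t_f)^\top P_jx(t_f)+\tfrac12\int_{t_0}^{t_f}\big[x^\top Q_jx+\varepsilon^{-1}\|u_j\|^2\big]dt.
\end{aligned}\tag{2}
$$

Here $Q_0,P_0>0$ and $Q_j,P_j\ge0$ are constant symmetric $N\times N$ matrices, acting on $x$ through their Kronecker products with $I_d$. Unequal scalar control weights are included by rescaling the costs. Small $\varepsilon$ means weak pursuers.

In the zero-sum linear-quadratic pursuit game, capture requires a controllability advantage of the pursuer [2]. Nonzero-sum games with several pursuers were studied in [3], [4]. The classical existence conditions for the coupled Riccati equations [5], [6] do not provide capture rates. The explicit existence condition of [1] needs diagonal data and an opponent who is no stronger than any other player, so it does not cover (1). The exponential bound of [1] involves the extreme eigenvalues of the unknown Riccati solution, so it gives no rate that is uniform in the horizon or in $\varepsilon$.

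Long-horizon limits have been studied for scalar games [7] and under structural conditions on the costs, such as displacement monotonicity [8], [9]. The effect of cooperation has been quantified for scalar linear-quadratic games [10], and for three bounded-speed pursuers, where centralization can halve the capture time [11]. The merger paradox of Cournot competition [12] is a static precedent for harmful cooperation.

We obtain three results.

1. For arbitrary weights in (2) and small $\varepsilon$, independent pursuers have a stationary equilibrium with an exponential bound that does not depend on $\varepsilon$ (Theorem 1).
2. For identical pursuers, in the sense of Assumption 1, the finite-horizon equilibrium always exists. For small $\varepsilon$ and away from the final time, its rate is $\sqrt{q/(N+2)}+O(\varepsilon)$, where $Q_0=qI$ (Theorem 2). An evader who values distance more is caught sooner.
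3. If even two pursuers form a team, no family of stationary equilibria has an exponential bound independent of $\varepsilon$ (Theorem 3). The obstruction also holds on long finite horizons (Lemma 5).

Throughout, an equilibrium is a linear feedback equilibrium given by the Riccati equations. We compare speeds of capture, not costs.

Section II treats independent pursuers, and Section III treats teams. Section IV returns to the example of [1], and Section V concludes.

### A. Notation

The vector $\mathbf 1\in\mathbb R^N$ has all entries equal to one, and $e_j$ is the $j$th coordinate vector. Put

$$n=N+1,\qquad \theta=1/N,\qquad G=I+\mathbf 1\mathbf 1^\top .$$

Then $G\mathbf 1=n\mathbf 1$ and $G^{-1}=I-\mathbf 1\mathbf 1^\top/n$. Norms are Euclidean or induced by the Euclidean norm. A prime denotes differentiation in the time-to-go $s=t_f-t$. Positive constants $c,C$ may change from line to line. They depend on $N$ and the weights, but never on $\varepsilon$ or the horizon.

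## II. Characterization of Closed-Loop Nash Strategies for Weak Pursuers

Multiply each $J_j$, $j\ge1$, by $\varepsilon$. By [13], the strategies $u_0=k^\top x$ and $u_j=e_j^\top Kx$ form a closed-loop Nash equilibrium whenever

$$S_j'=\varepsilon Q_j+S_j\bar A+\bar A^\top S_j+S_je_je_j^\top S_j,\qquad S_j(0)=\varepsilon P_j, \tag{3}$$

$$E'=Q_0+E\bar A+\bar A^\top E-kk^\top,\qquad E(0)=P_0 \tag{4}$$

have a solution on $[0,t_f-t_0]$. Here

$$k=E\mathbf 1,\qquad e_j^\top K=e_j^\top S_j,\qquad \bar A=\mathbf 1k^\top-K.$$

The evader's value matrix is $-E$, and the state satisfies $\dot x=\bar Ax$. Equation (4) can also be written as

$$E'=Q_0+kk^\top-EK-K^\top E. \tag{5}$$

A *stationary equilibrium* is a constant solution $X=(S_1,\dots,S_N,E)$ of these differential equations with $\bar A$ Hurwitz, $S_j\ge0$ and $E>0$.

### A. Existence of Stationary Solutions

For $\lambda\in(0,\infty)^N$, let $\Lambda=\operatorname{diag}(\lambda)$ and

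$$S_j^\lambda=\tfrac12\lambda_j(Ge_j)(Ge_j)^\top,\qquad k^\lambda=G\lambda/n. \tag{6}$$

These give $K=\Lambda G$ and $\bar A=-G^{-1}\Lambda G$. Since $(Ge_j)^\top\bar A=-\lambda_j(Ge_j)^\top$, the right sides of (3) vanish when $\varepsilon=0$.

Let $E^\lambda$ solve the Lyapunov equation obtained by setting the right side of (4) to zero with this $\bar A$ and $k$. Put $\hat Q=n^2G^{-1}Q_0G^{-1}$. The entries of $n^2G^{-1}E^\lambda G^{-1}$ are $(\hat Q_{ij}-\lambda_i\lambda_j)/(\lambda_i+\lambda_j)$. The remaining condition $E^\lambda\mathbf 1=k^\lambda$ is therefore $\Psi(\lambda)=0$, where

$$\Psi_j(\lambda):=\big[nG^{-1}(E^\lambda\mathbf 1-k^\lambda)\big]_j=\sum_{i=1}^N\frac{\hat Q_{ij}-\lambda_i\lambda_j}{\lambda_i+\lambda_j}-\lambda_j. \tag{7}$$

If $Q_0\mathbf 1=q\mathbf 1$, then $\hat Q\mathbf 1=q\mathbf 1$, and $\Psi$ vanishes at $\lambda_*\mathbf 1$, where

$$\lambda_*=\sqrt{\frac q{N+2}}.$$

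We denote the resulting constant solution by $X_*$. It has $K=\lambda_*G$, $k=\lambda_*\mathbf 1$ and $\bar A=-\lambda_*I$.

**Lemma 1.** *Let $\varepsilon=0$.*

*(a) With $k$ frozen at $k^\lambda$, the Jacobian of (3) at $(S_j^\lambda)$ is nonsingular.*

*(b) If $Q_0\mathbf 1=q\mathbf 1$, the Jacobian of (3)–(4) at $X_*$ is Hurwitz.*

*Proof.* We use two nested invariant manifolds. They are invariant whether or not $k$ is frozen.

Let $\mathcal M_1$ consist of the points near (6) with $S_j=w_jw_j^\top$. With $b_j=e_j^\top w_j$, equation (3) is solved by

$$w_j'=\bar A^\top w_j+\tfrac12b_j^2w_j,$$

so $\mathcal M_1$ is invariant. Its tangent space consists of the variations for which each form $\delta S_j$ vanishes on $\ker S_j^\lambda$. This hyperplane is $\bar A$-invariant. Restricted to it, the linearization of (3) is $\delta S_j'=\delta S_j\bar A+\bar A^\top\delta S_j$. Hence the eigenvalues transverse to $\mathcal M_1$ have the form $-(\lambda_i+\lambda_l)$.

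On $\mathcal M_1$, let $W$ have rows $w_j^\top$, and let $v_j$ be the columns of $W^{-1}$. Since $K=\operatorname{diag}(b)W$,

$$v_j'=b_je_j-(k^\top v_j)\mathbf 1-\tfrac12b_j^2v_j.$$

Thus $\mathcal M_2=\{v_j\in\operatorname{span}(e_j,\mathbf 1)\text{ for all }j\}$ is invariant. The eigenvalues transverse to $\mathcal M_2$ within $\mathcal M_1$ equal $-b_j^2/2=-\lambda_j$. It remains to examine $\mathcal M_2$.

Local coordinates $(\zeta,\eta)\in\mathbb R^{2N}$ for the pursuers' matrices on $\mathcal M_2$ are given by

$$S_j=(e_j+\eta)(e_j+\eta)^\top/\zeta_j.$$

Indeed, this corresponds to $v_j=\sqrt{\zeta_j}\,\big(e_j-\eta_j\mathbf 1/(1+\mathbf 1^\top\eta)\big)$. Put $\nu_j=(1+\eta_j)/\zeta_j$. Then $K=\operatorname{diag}(\nu)(I+\mathbf 1\eta^\top)$, and substitution in (3) gives

$$\zeta_j'=1-\eta_j^2,\qquad \eta'=(1+\mathbf 1^\top\eta)k-\sum_l\nu_l\eta_l(e_l+\eta). \tag{8}$$

The point (6) is $\eta=\mathbf 1$, $\nu=\lambda$.

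For (a), a null vector of the linearization of (8) with $\delta k=0$ has $\delta\eta=0$. It then has $G\,\delta\nu=0$, and hence $\delta\zeta=0$.

For (b), rescale time and the matrices so that $\lambda_*=1$. Then $E_*\mathbf 1=\mathbf 1$, and $E_*>0$ by (5). Linearizing (8) and the equation $k'=Q_0\mathbf 1+(\mathbf 1^\top k)k-EK\mathbf 1-K^\top k$ gives

$$
\begin{aligned}
\delta\zeta'&=-2\,\delta\eta,\qquad \delta\nu=\tfrac12(\delta\eta-\delta\zeta),\\
\delta\eta'&=n\,\delta k-n\,\delta\eta-G\,\delta\nu,\\
\delta k'&=-2\,\delta k-(nE_*+G)\,\delta\nu-(NI+\mathbf 1\mathbf 1^\top)\,\delta\eta .
\end{aligned}
$$

Consider an eigenvector whose eigenvalue $z$ has $\operatorname{Re}z\ge0$. If $z\ne0$, elimination yields

$$\Big[(z+n)I+\Big(\frac12+\frac1z\Big)G+\frac{n(nE_*+G)}{2z}+\frac{n(NI+\mathbf 1\mathbf 1^\top)}{z+2}\Big]\delta\eta=0.$$

The bracket has positive definite Hermitian part, so $\delta\eta=0$. If $z=0$, then $\delta\eta=0$ and $(2G/n+nE_*+G)\,\delta\nu=0$.

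In both cases $\delta\eta$, $\delta\zeta$ and $\delta k$ vanish. Now (5) gives $z\,\delta E=-\delta E\,G-G\,\delta E$. Hence $\delta E=0$, a contradiction. ∎

**Theorem 1.** *Let $Q_0>0$ and $Q_1,\dots,Q_N\ge0$ be arbitrary. There is $\gamma>0$, depending only on $Q_0$, such that for all sufficiently small $\varepsilon$ there is a stationary equilibrium with*

$$\|e^{\bar At}\|\le(N+1)e^{-\gamma t},\qquad t\ge0.$$

*If $Q_0\mathbf 1=q\mathbf 1$, it can be chosen with $\bar A=-\lambda_*I+O(\varepsilon)$.*

*Proof.* We first compute the degree of $\Psi$. For $\tau\in[0,1]$, define $\Psi^\tau$ by replacing the numerator in (7) with $\hat Q^\tau_{ij}-\tau\lambda_i\lambda_j$, where $\hat Q^\tau=\tau\hat Q+(1-\tau)I$.

At a zero of $\Psi^\tau$, symmetrizing $\sum_j\lambda_j\Psi_j^\tau=0$ gives

$$2\|\lambda\|^2+\tau(\mathbf 1^\top\lambda)^2=\mathbf 1^\top\hat Q^\tau\mathbf 1.$$

The identity $\sum_j\Psi_j^\tau=0$ gives

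$$n\,\mathbf 1^\top\lambda\ge\sum_{i,j}\frac{\hat Q^\tau_{ij}}{\lambda_i+\lambda_j}=\int_0^\infty\mathbf 1^\top e^{-\Lambda t}\hat Q^\tau e^{-\Lambda t}\mathbf 1\,dt\ge\lambda_{\min}(\hat Q^\tau)\sum_j\frac1{2\lambda_j}.$$

Hence all zeros lie in an open cube $\Omega=(2\gamma,C_0)^N$ that depends only on $Q_0$. The map $\Psi_j^0=1/(2\lambda_j)-\lambda_j$ has one zero, with Jacobian $-2I$. The Brouwer degree of $\Psi$ on $\Omega$ is therefore $(-1)^N$.

For $\lambda\in\bar\Omega$, freeze $k=k^\lambda$. By Lemma 1(a), the implicit function theorem and compactness, (3) has constant solutions $S_j^\lambda+O(\varepsilon)$ that depend continuously on $\lambda$. They satisfy

$$G\bar AG^{-1}=-\Lambda+O(\varepsilon). \tag{9}$$

Solve the Lyapunov equation from (4) for $E$. Then $nG^{-1}(E\mathbf 1-k^\lambda)=\Psi(\lambda)+O(\varepsilon)$ uniformly on $\bar\Omega$. For small $\varepsilon$ this map has nonzero degree, and so it has a zero. That zero gives a constant solution of (3)–(4).

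Since $\bar A$ is Hurwitz, (3) gives $S_j\ge0$. Since $-K=-\Lambda G+O(\varepsilon)$ is Hurwitz, (5) gives $E>0$. The exponential bound follows from (9) and $\|G\|\|G^{-1}\|=n$.

The last statement follows from Lemma 1(b) and the implicit function theorem at $X_*$. ∎

**Remark 1.** The pursuers' gains do not vanish with $\varepsilon$. If all other players use (6), then $y_j=x_j+\sum_lx_l$ obeys $\dot y_j=\lambda_jy_j-2u_j$. Pursuer $j$ thus faces an unstable mode, which it must stabilize however expensive control is.

### B. Existence of Finite-Horizon Solutions

On a finite horizon the solution of (3)–(4) is unique, so there is no equilibrium to choose. It starts with pursuer gains of order $\varepsilon$, far from $X_*$. At $\varepsilon=0$ it even escapes in finite time. We show that for small $\varepsilon>0$ it nevertheless approaches $X_*$ when the pursuers are identical.

**Assumption 1.** The evader has $Q_0=qI$ and $P_0=f_0I$, with $q,f_0>0$. The pursuers have

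$$Q_j=q_ae_je_j^\top+q_b(I-e_je_j^\top),\qquad P_j=f_ae_je_j^\top+f_b(I-e_je_j^\top),$$

with $q_a\ge q_b\ge0$, $f_a\ge f_b\ge0$ and $f_a>0$.

This covers pursuers who count only their own distance, and pursuers who count all distances equally, as in [1].

By uniqueness, the solution is equivariant under permutations of the pursuers. Put $z_j=(e_j-\theta\mathbf 1)/(1-\theta)$, which is orthogonal to $\mathbf 1$, and define

$$a=\mathbf 1^\top E\mathbf 1,\quad p=\mathbf 1^\top S_j\mathbf 1,\quad r=\mathbf 1^\top S_jz_j,\quad w=z_j^\top S_jz_j .$$

Then $k=\theta a\mathbf 1$. The matrix $K$ acts as $\kappa=\theta p+(1-\theta)r$ on $\mathbf 1$, and as $\mu=\theta r+(1-\theta)w$ on $\mathbf 1^\perp$. Let

$$g=Nq,\quad q_p=q_a+(N-1)q_b,\quad q_r=q_a-q_b,\quad q_w=q_a+q_b/(N-1).$$

Equations (3)–(4) give

$$
\begin{aligned}
a'&=g+a^2-2\kappa a,& p'&=\varepsilon q_p-2(\kappa-a)p+\kappa^2,\\
r'&=\varepsilon q_r-(\kappa-a+\mu)r+\kappa\mu,& w'&=\varepsilon q_w-2\mu w+\mu^2.
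\end{aligned}\tag{10}
$$

On the interval of existence, $a>0$ and $p>0$ by (10), and $S_j\ge0$ by variation of constants in (3). Set

$$\rho=r/p,\qquad \omega=w-r^2/p\ge0,\qquad h=\theta+(1-\theta)\rho.$$

Then $\kappa=hp$ and $\mu=\rho\kappa+(1-\theta)\omega$, and (10) becomes

$$
\begin{aligned}
a'&=g+a^2-2hpa,\\
p'&=\varepsilon q_p+2ap-h(2-h)p^2,\\
\rho'&=\rho\big(h(1-\rho)p-a\big)+\varepsilon(q_r-\rho q_p)/p+\theta(1-\theta)(1-\rho)\omega,\\
\omega'&=\varepsilon(q_p\rho^2-2q_r\rho+q_w)-2\rho\kappa\omega-(1-\theta^2)\omega^2 .
\end{aligned}\tag{11}
$$

The third right side is a nonnegative term plus a continuous multiple of $\rho$, and it is negative at $\rho=1$. Since $\rho(0)\in[0,1]$, we have $0\le\rho\le1$ and $\theta\le h\le1$ throughout.

**Lemma 2.** *Under Assumption 1, for every $\varepsilon>0$, the solution of (3)–(4) exists for all $s\ge0$. With $\varphi=a/p$,*

$$\int_s^{s+L}a\le C\big(L+\log(1+\varphi(s))\big),\qquad s,L\ge0. \tag{12}$$

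*Proof.* From (11), $(a+p)'\ge g-(a+p)^2$. Hence $a+p\ge\min\{a(0),\sqrt g\}$. Also from (11),

$$\varphi'\le g/p-a(\varphi+h^2). \tag{13}$$

Therefore

$$\big(\log(1+\varphi)\big)'\le\frac g{a+p}-\theta^2a\le C-\theta^2a,$$

which proves (12) on the interval of existence.

Apply Gronwall's lemma to $a'\le g+a\cdot a$ and $p'\le\varepsilon q_p+2ap$. It bounds $a$ and $p$ on bounded intervals. Since $\omega'\le C\varepsilon$, the gains $K$ and $k$ are bounded there too. Given these gains, (3)–(4) are linear in $S_j$ and $E$, so the solution cannot escape. ∎

### C. Boundedness Uniformly in $\varepsilon$

Write $\ell=\log(1/\varepsilon)$ and $\mathcal D=(0,\infty)^2\times(0,1]$.

**Lemma 3.** *Under Assumption 1 there is a compact set $\mathcal K\subset\mathcal D$ such that, for all small $\varepsilon$ and all $s\ge C\ell$, we have $(a,p,\rho)\in\mathcal K$ and $\omega\le C\varepsilon$.*

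*Proof.* *Lower bound on $p$.* By (11),

$$(1/p)'=h(2-h)-(2a+\varepsilon q_p/p)/p\le1. \tag{14}$$

Let $c_1=\min\{1,g(1-e^{-2})/2\}$. Suppose that $p\le c_1$ on $[s-1,s]$. Then $a'\ge g-2a$ there, so $a(s)\ge c_1$ and

$$(\log p)'(s)\ge2a(s)-p(s)\ge c_1.$$

Thus, on any interval where $p\le c_1$, the quantity $1/p$ grows by at most $1$ in the first unit of time and then decays at rate at least $c_1$. As $p(0)\ge c\varepsilon$, we obtain $1/p\le C/\varepsilon$ for all $s$, and $1/p\le1+1/c_1$ for $s\ge C\ell$.

*Remaining bounds on $a$ and $p$.* For $s\ge C\ell$, (13) gives $\varphi'\le g/p-p\varphi^2\le C-c\varphi^2$. Hence $\varphi\le C$ from one unit of time later. By (12), the integral of $a$ over every subsequent unit interval is at most $C$.

By (14), $(1/p)'\ge\theta-(2a+C)/p$. After another unit of time this gives $p\le C$, and so $a=\varphi p\le C$. Then $a'\ge g-Ca$. Consequently, for some $s_1\in[1,C\ell]$,

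$$c\le a,p\le C\qquad\text{for }s\ge s_1 .$$

*A polynomial lower bound on $\rho$.* The variables $(a,p/\varepsilon,r/\varepsilon,w/\varepsilon)$ solve a polynomial system with bounded coefficients and fixed initial data. Also $\kappa(0)=\mu(0)=\varepsilon f_a$. Hence there is $s_0\in(0,1]$, independent of $\varepsilon$, such that $\kappa$ and $\mu$ lie in $[\varepsilon f_a/2,2\varepsilon f_a]$ on $[0,s_0]$. By (10), $r(s_0)\ge c\varepsilon^2$.

Since $\kappa\ge r$ and $\mu\ge0$, (10) also gives $r'\ge-\kappa r$ for all $s$. Moreover,

$$\kappa\le(2-h)\kappa=2a+\varepsilon q_p/p-(\log p)'.$$

Using (12), $\varphi(0)\le C/\varepsilon$ and $\varepsilon/p\le C$, we get $\int_0^{s_1}\kappa\le C\ell$. It follows that $\rho(s_1)\ge\varepsilon^C$.

*Uniform bounds on $\rho$ and $\omega$.* Put $y=\rho\sqrt p$. For $s\ge s_1$ and small $\varepsilon$, (11) gives

$$(\log y)'\ge\tfrac12h\kappa-\rho\kappa-\frac{\varepsilon q_p}{2p}\ge c-Cy.$$

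So $(1/y)'\le C-c/y$, and $\rho\ge c$ after a further time $C\ell$. Up to that time $\omega\le C\varepsilon(1+s)\le C$. Afterwards $\omega'\le C\varepsilon-c\omega$, which gives $\omega\le C\varepsilon$ after another time $C\ell$. ∎

### D. Convergence of the Strategies

By Lemma 3, the first three equations of (11) are eventually an $O(\varepsilon)$ perturbation of

$$a'=g+a^2-2hpa,\qquad p'=2ap-h(2-h)p^2,\qquad \rho'=\rho\big(h(1-\rho)p-a\big). \tag{15}$$

The key fact is that this system has a global Lyapunov function.

**Lemma 4.** *Every solution of (15) starting in $\mathcal D$ converges to*

$$(a_*,p_*,\rho_*)=\big(N\lambda_*,\ n^2\lambda_*/2,\ 1/n\big).$$

*The Jacobian of (15) at this point is Hurwitz.*

*Proof.* The set $\mathcal D$ is forward invariant, and substitution shows that the stated point is an equilibrium. Put $Z=1/(p\rho)$ and define the following functions of $\rho$:

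$$\chi=\frac{h(1+\rho-h)}\rho,\qquad \sigma=\frac{h(1-\rho+h)}\rho,\qquad \psi=\frac{h(2\rho-h)}\rho,$$

$$M=\frac{\sigma h(1-\rho)}\rho,\qquad \beta=\frac\sigma\rho-\frac{d\chi}{d\rho}.$$

From (15),

$$Z'=\chi-aZ,\qquad (aZ)'=gZ-\sigma a,\qquad a=\frac{h(1-\rho)}{\rho Z}-\frac{\rho'}\rho.$$

Eliminating $a$ gives

$$Z''+gZ=\frac MZ-\beta\rho',\qquad Z'=\psi+\frac{Z\rho'}\rho. \tag{16}$$

We need three sign properties on $(0,1]$.

- Since $d\chi/d\rho=\theta(1-\theta)(1-\rho^{-2})\le0$, we have $\beta>0$.
- Since $2\rho-h=(1+\theta)(\rho-\rho_*)$, the function $\psi$ has the sign of $\rho-\rho_*$.
- The function $M=(\theta/\rho+1-\theta)^2(1-\rho)(1+\theta-\theta\rho)$ is strictly decreasing.

Let $M_*=M(\rho_*)>0$, and define

$$\mathcal L=\tfrac12Z'^2+\tfrac12gZ^2-M_*\log Z+\int_{\rho_*}^\rho\Big[\beta(\xi)\psi(\xi)+\frac{M_*-M(\xi)}\xi\Big]d\xi .$$

By (16),

$$
\begin{aligned}
\mathcal L'&=\Big(\psi+\frac{Z\rho'}\rho\Big)\Big(\frac{M-M_*}Z-\beta\rho'\Big)+\Big(\beta\psi+\frac{M_*-M}\rho\Big)\rho'\\
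&=\frac{\psi\,(M-M_*)}Z-\frac{\beta Z}\rho\,\rho'^2\le0.
\end{aligned}
$$

Equality requires $\rho=\rho_*$.

The integral in $\mathcal L$ is nonnegative and tends to infinity as $\rho\to0$. Along a solution, therefore, $Z'$ is bounded, and $Z$ and $\rho$ are bounded above and away from zero. The same then holds for $p$. Also $a=(\chi-Z')/Z$ is bounded, and the first equation of (15) keeps it away from zero. The orbit is thus precompact in $\mathcal D$.

By LaSalle's principle [14], its limit set is an invariant subset of $\{\rho=\rho_*\}$. On such a set, (16) gives $Z'=0$ and $gZ^2=M_*$. These conditions determine a single point, which must be the stated equilibrium.

For the last claim, restrict the $\varepsilon=0$ flow to the permutation-symmetric points of $\mathcal M_2$, where $\eta=\eta_0\mathbf 1$ and $\zeta=\zeta_0\mathbf 1$. There

$$\omega=0,\qquad p=(1+N\eta_0)^2/\zeta_0,\qquad \rho=1/(1+N\eta_0).$$

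So $(a,p,\rho)$ and the eigenvalue of $E$ on $\mathbf 1^\perp$ are local coordinates, and the first three obey (15). The eigenvalues of the Jacobian of (15) are therefore among those in Lemma 1(b). ∎

**Theorem 2.** *Under Assumption 1, the closed-loop Nash equilibrium exists for every $\varepsilon>0$ and every horizon. There are $\varepsilon_0,C>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $t_0\le t\le t_f-C\log(1/\varepsilon)$,*

$$\|K-\lambda_*G\|+\|k-\lambda_*\mathbf 1\|+\|\bar A+\lambda_*I\|\le C\varepsilon,\qquad \lambda_*=\sqrt{\frac q{N+2}}.$$

*In particular, for these $t$,*

$$e^{-(\lambda_*+C\varepsilon)(t-t_0)}\|x(t_0)\|\le\|x(t)\|\le e^{-(\lambda_*-C\varepsilon)(t-t_0)}\|x(t_0)\|.$$

*Proof.* Existence is Lemma 2. By Lemma 3, from some time $s_2\le C\ell$ onward, $(a,p,\rho)$ stays in $\mathcal K$ and solves (15) with an error of at most $C\varepsilon$.

By Lemma 4, system (15) has a strict quadratic Lyapunov function near its equilibrium. Fix a small open sublevel set of that function. By global convergence and compactness, there is a time $\bar s$ after which every orbit of (15) starting in $\mathcal K$ lies in this set.

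By Gronwall's lemma, at time $s_2+\bar s$ the perturbed solution is within $C\varepsilon$ of such an orbit. For small $\varepsilon$, the quadratic Lyapunov function then gives

$$\|(a,p,\rho)(s)-(a_*,p_*,\rho_*)\|\le Ce^{-c(s-s_2)}+C\varepsilon .$$

For $s\ge C\ell$ it follows that $a$, $\kappa$ and $\mu$ are within $C\varepsilon$ of $N\lambda_*$, $n\lambda_*$ and $\lambda_*$, respectively. This is the estimate on the gains. The state bounds follow by differentiating $\|x\|^2$. ∎

Exact symmetry is not needed for the limiting behavior.

**Corollary 2.1.** *(a) Let $Q_0\mathbf 1=q\mathbf 1$, and let $Q_j\ge0$ be arbitrary. There is a neighborhood $\mathcal U$ of $X_*$ such that, for small $\varepsilon$, every solution of the Riccati equations that enters $\mathcal U$ exists for all later $s$ and converges to a stationary equilibrium with $\bar A=-\lambda_*I+O(\varepsilon)$.*

*(b) Fix weights satisfying Assumption 1 and a sufficiently small $\varepsilon$. For all admissible weights in a neighborhood of these, the solution of (3)–(4) is global and converges as in (a). This neighborhood may depend on $\varepsilon$.*

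*Proof.* See the Appendix. ∎

## III. The Team Option for the Pursuers

Partition the pursuers into teams. Following [1], a team $T$ controls $(u_j)_{j\in T}$ and minimizes $\sum_{j\in T}\alpha_jJ_j$, with fixed $\alpha_j>0$. Let

$$Q_T=\sum_{j\in T}\alpha_jQ_j,\quad R_T=\operatorname{diag}(\alpha_j)_{j\in T},\quad B_T=[-e_j]_{j\in T},\quad H_T=B_TR_T^{-1}B_T^\top .$$

The equilibrium is described by (4), with $\bar A=\mathbf 1k^\top-\sum_TH_TS_T$, together with

$$S_T'=\varepsilon Q_T+S_T\bar A+\bar A^\top S_T+S_TH_TS_T,\qquad S_T(0)=\varepsilon\sum_{j\in T}\alpha_jP_j. \tag{17}$$

Singleton teams give the game of Section II. One team containing everyone gives the Team-Nash strategies of [1]. Stationary equilibria are defined as before.

The separation of two teammates is affected by no other player. The next lemma combines this fact with the time-domain form of Kalman's return-difference identity [15].

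**Lemma 5.** *Let a team $T$ have at least two members, and let $\alpha_i=\min_{j\in T}\alpha_j$. Consider any finite-horizon or stationary equilibrium, with transition matrix $\Phi$. Suppose that $\Gamma,\gamma>0$ and $\|\Phi(t,\tau)\|\le\Gamma e^{-\gamma(t-\tau)}$ for all $\tau\le t$ in an interval of length $L$. Then*

$$\frac{\gamma^2}{\Gamma^2}\le\frac{\varepsilon\|Q_T\|}{\alpha_i}+\frac{2\pi^2(N+1)^2}{L^2}.$$

*Proof.* Take the interval to be $[0,L]$ in forward time, and write $\|\cdot\|_2$ for the $L^2$ norm on it. Choose $l\in T\setminus\{i\}$ and put $\xi=e_i-e_l$. The inputs of the evader and of the other teams are orthogonal to $\xi$. Hence

$$\xi^\top(\bar A+H_TS_T)=0. \tag{18}$$

Let $f$ lie in the span of $\sin(m\pi t/L)$, $m=1,\dots,N+1$. Let $u$ be the team input with $u_i=-\dot f$ and all other components zero, and solve

$$\dot y=(\bar A+H_TS_T)y+B_Tu,\qquad y(0)=0\in\mathbb R^N .$$

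The requirement $y(L)=0$ imposes $N$ linear conditions, so it holds for some $f\ne0$. By (18), $\xi^\top y=f$. Thus $y\ne0$ and

$$\|\dot f\|_2^2\le\frac{\pi^2n^2}{L^2}\|f\|_2^2\le\frac{2\pi^2n^2}{L^2}\|y\|_2^2 .$$

Put $v=u+R_T^{-1}B_T^\top S_Ty$. Then $\dot y=\bar Ay+B_Tv$, and Young's inequality gives $\|y\|_2\le(\Gamma/\gamma)\|v\|_2$. By (17),

$$\frac d{dt}\,y^\top S_Ty=v^\top R_Tv-u^\top R_Tu-\varepsilon y^\top Q_Ty .$$

Integrating over $[0,L]$ yields

$$\alpha_i\|v\|_2^2\le\alpha_i\|\dot f\|_2^2+\varepsilon\|Q_T\|\,\|y\|_2^2.$$

The three inequalities together prove the claim. ∎

**Theorem 3.** *Fix arbitrary $Q_0>0$ and $Q_j\ge0$, a partition of the pursuers, and team weights $\alpha_j>0$. The following are equivalent.*

*(i) There are $\Gamma,\gamma>0$ such that, for every sufficiently small $\varepsilon$, some stationary equilibrium satisfies $\|e^{\bar At}\|\le\Gamma e^{-\gamma t}$ for all $t\ge0$.*

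*(ii) Every team consists of a single pursuer.*

*Proof.* Theorem 1 shows that (ii) implies (i). If (ii) fails, let $L\to\infty$ in Lemma 5. This gives $\gamma/\Gamma\le C\sqrt\varepsilon$ for every stationary equilibrium, so (i) fails. ∎

For identical pursuers we can compare capture times directly. As in [1], capture occurs when some $\|x_j\|$ is at most a given radius $r_0>0$. Let $\bar x=\theta\sum_jx_j$, $f_p=f_a+(N-1)f_b$, and

$$\Delta=\min_j\operatorname{dist}\big(x_j(t_0),\ \mathbb R\,\bar x(t_0)\big).$$

For $d\ge2$, we have $\Delta>0$ for almost all initial positions.

**Corollary 3.1.** *Let Assumption 1 hold, let $\Delta>r_0$, and let $\varepsilon$ be small.*

*(a) Put $\tau_\varepsilon=\log(\|x(t_0)\|/r_0)/(\lambda_*-C\varepsilon)$. If $t_f-t_0\ge\tau_\varepsilon+C\log(1/\varepsilon)$, then under the Nash strategies every pursuer is within $r_0$ of the evader at time $t_0+\tau_\varepsilon$.*

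*(b) The Team-Nash equilibrium with equal $\alpha_j$ exists on every horizon. Under it, no capture occurs while*

$$t-t_0<\frac{\log(\Delta/r_0)}{\max\{\sqrt{\varepsilon q_p},\ \varepsilon f_p\}}.$$

*Proof.* Part (a) follows from Theorem 2.

For (b), normalize $\alpha_j=1$. Then $H_T=I$, $Q_T=q_pI$ and $S_T(0)=\varepsilon f_pI$. By symmetry, $S_T$ acts as a scalar $p$ on $\mathbf 1$ and as a scalar $\mu$ on $\mathbf 1^\perp$. The pair $(a,p)$ solves the first two equations of (11) with $h=1$, and

$$\mu'=\varepsilon q_p-\mu^2,\qquad \mu(0)=\varepsilon f_p. \tag{19}$$

Thus $0<\mu\le\max\{\sqrt{\varepsilon q_p},\varepsilon f_p\}$, and the proof of Lemma 2 gives global existence.

The vector $\bar x(t)$ remains in $\mathbb R\,\bar x(t_0)$. Each $x_j-\bar x$ is multiplied by $\exp(-\int\mu)$, with the integral taken over the elapsed time. Hence $\|x_j(t)\|\ge\Delta\exp(-\int\mu)$, which proves the bound. ∎

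## IV. Illustrative Example

The example of [1] has $N=3$, $q=6$ and $\varepsilon=1/150$. The pursuers' running weights are $0.5I$, $0.5I$ and $5.25I$. Their terminal weights are $I$, $I$ and $16.25I$.

For the equally weighted team, the summed weights are multiples of $I$, so (19) applies with $q_p=6.25$ and $f_p=18.25$. The pursuers approach their centroid at the limiting rate $\sqrt{6.25/150}\approx0.204$. Solving (19) gives a final offset of the third pursuer from the centroid of about $7.40$ for $t_f=2$ and $0.71$ for $t_f=14$. Table I of [1] reports distances of $7.39$ and $0.70$ from the evader.

For independent pursuers, the limiting rate is $\lambda_*=\sqrt{6/5}\approx1.095$. This corresponds to a contraction by a factor of about $8.9$ in two units of time. The same table reports final distances $(0.25,0.40,0.16)$ for $t_f=6$ and $(0.03,0.05,0.02)$ for $t_f=8$, a factor of about $8$. These pursuers are not identical, so the agreement is an illustration and not an application of Theorem 2.

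## V. Conclusion

In the pursuit game (1)–(2), stationary equilibria that remain uniformly fast as the pursuers weaken exist exactly when no pursuers cooperate. Under Assumption 1, the finite-horizon Riccati equations select such behavior by themselves, at the limiting rate $\sqrt{q/(N+2)}$. Under the conditions of Corollary 3.1, the Team-Nash capture time exceeds the Nash capture time by a factor at least of order $\varepsilon^{-1/2}$.

For arbitrary unequal pursuers we have proved that a fast stationary equilibrium exists, and that it is locally attracting when $Q_0\mathbf 1=q\mathbf 1$. We have not proved that the finite-horizon solution exists and reaches it from all terminal weights.

## References

[1] S. Talebi, M. A. Simaan, and Z. Qu, "All-against-one linear-quadratic differential games," arXiv:1902.10292, 2019.

[2] Y. C. Ho, A. E. Bryson, and S. Baron, "Differential games and optimal pursuit-evasion strategies," *IEEE Trans. Autom. Control*, vol. 10, 1965.

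[3] M. Foley and W. Schmitendorf, "A class of differential games with two pursuers versus one evader," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[4] S. Talebi, M. A. Simaan, and Z. Qu, "Cooperative, non-cooperative and greedy pursuers strategies in multi-player pursuit-evasion games," in *Proc. IEEE Conf. Control Technology and Applications*, 2017.

[5] G. P. Papavassilopoulos and J. B. Cruz, "On the existence of solutions to coupled matrix Riccati differential equations in linear quadratic Nash games," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[6] G. Freiling, G. Jank, and H. Abou-Kandil, "On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[7] A. J. T. M. Weeren, J. M. Schumacher, and J. C. Engwerda, "Asymptotic analysis of linear feedback Nash equilibria in nonzero-sum linear-quadratic differential games," *J. Optim. Theory Appl.*, vol. 101, 1999.

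[8] A. Cohen and J. Jian, "Turnpike properties in linear quadratic Gaussian N-player differential games," arXiv:2507.11632, 2025.

[9] D. F. Redaelli, "Long-time and large-population limits of displacement monotone linear-quadratic Nash systems," arXiv:2609.31091, 2026.

[10] T. Başar and Q. Zhu, "Prices of anarchy, information, and cooperation in differential games," *Dyn. Games Appl.*, vol. 1, 2011.

[11] M. Casini and A. Garulli, "On the advantage of centralized strategies in the three-pursuer single-evader game," *Syst. Control Lett.*, 2022.

[12] S. W. Salant, S. Switzer, and R. J. Reynolds, "Losses from horizontal merger: The effects of an exogenous change in industry structure on Cournot-Nash equilibrium," *Quart. J. Econ.*, vol. 98, 1983.

[13] A. W. Starr and Y. C. Ho, "Nonzero-sum differential games," *J. Optim. Theory Appl.*, vol. 3, 1969.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

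[15] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

## Appendix: Proof of Corollary 2.1

The vector field in (3)–(4) is polynomial in $X$, and the running weights $(Q_0,\varepsilon Q_1,\dots,\varepsilon Q_N)$ enter it as additive constants. By Lemma 1(b), it has a Hurwitz Jacobian at $X_*$.

The implicit function theorem and a quadratic Lyapunov function therefore give an open neighborhood $\mathcal U$ of $X_*$ with the following property. If the additive constants are changed by a sufficiently small amount $\delta$, every solution entering $\mathcal U$ is global and converges to a constant solution within $C\delta$ of $X_*$. That solution has the required signs, as in the proof of Theorem 1. Taking $\delta=O(\varepsilon)$ proves (a).

For (b), first use the unperturbed weights. By Theorem 2, for large $s$ the matrices $S_j$ and $E$ solve linear Lyapunov differential equations. Their coefficient is $\bar A=-\lambda_*I+O(\varepsilon)$. Their forcing terms, $\varepsilon Q_j+K^\top e_je_j^\top K$ and $Q_0-kk^\top$, are within $C\varepsilon$ of those at $X_*$. Hence

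$$\limsup_{s\to\infty}\|X(s)-X_*\|\le C\varepsilon.$$

For small $\varepsilon$, the solution thus lies in $\mathcal U$ at some finite time. By continuous dependence, solutions with nearby weights exist up to that time and also lie in $\mathcal U$. Restrict the perturbation of the weights to size at most $\varepsilon$. The property of $\mathcal U$ then gives the conclusion. ∎
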